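# Approximation schemes for assigned $k$-center on probabilistic data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $k$-center problem for $n$ independent random points, each of which is absent or appears at one of finitely many locations. In the *assigned* version every point must be given its center before its location is known, and the expected maximum distance is minimized. We give the first $(1+\varepsilon)$-approximation for this version with more than one center. For $N$ locations in $\mathbb R^d$ it takes time $2^{O((k/\varepsilon)\log^2(k/\varepsilon))}dN$. Under the Exponential Time Hypothesis the exponent is optimal up to the logarithmic factors. The same algorithm achieves the ratio $2+\varepsilon$ in every metric space. We also prove that, for unbounded $k$, some constant ratio larger than 2 is NP-hard. Thus probabilistic $k$-center is strictly harder to approximate than deterministic $k$-center.

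## 1 Introduction

Decisions often have to be made before the data they depend on is known. Suppose a city opens $k$ clinics and registers every resident with one of them. On a given day a resident may need care at home, at work, or not at all, and we know only the probabilities of these events. We would like the longest trip of the day to be short in expectation. This is the *assigned* probabilistic $k$-center problem. If everyone may use the nearest clinic instead, we obtain the *unassigned* version. For $k=1$ both are the probabilistic smallest enclosing ball problem.

Only the assigned version partitions the input into clusters. It has a difficulty of its own: the best center for a point depends on the other points. Take centers at $0$ and $5$ on the line, and a point that appears at $0$ with probability $0.9$ and at $10$ otherwise. On its own it prefers the first center, at cost $1$ instead of $5$. After we add a certain point at $-5$, it prefers the second, at cost $5$ instead of $5.5$. So even for fixed centers the objective is a minimum over $k^n$ assignments.

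### 1.1 Related work

Cormode and McGregor [9] introduced assigned and unassigned probabilistic clustering and gave bicriteria algorithms for $k$-center. Guha and Munagala [14] obtained constant factors with exactly $k$ centers. For assigned $k$-median, where every point can choose its center separately, coresets are known [20].

Feldman, Munteanu and Sohler [11] gave the first $(1+\varepsilon)$-approximation for $k=1$, by reductions to 1-median problems. Krivošija and Munteanu [19] removed its exponential dependence on $d$. For the unassigned version, Huang and Li [17] gave a polynomial time approximation scheme for constant $k$ and $d$. Gelten, Monemizadeh, Müller and Munteanu [12] recently achieved time $2^{\tilde O(k^4/\varepsilon^6)}$ times a near-linear function of the input size. The unassigned objective is a monotone norm of the distances to the nearest centers, so the framework of Abbasi et al. [1] also applies to it and takes time $2^{\tilde O(k/\varepsilon^5)}\operatorname{poly}(N,d)$.

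None of these schemes covers the assigned version for $k\ge2$. For points that are always present, Alipour and Jafari [3] obtained the ratio $3+\varepsilon$ in $\mathbb R^d$ from a near-optimal solution of a deterministic instance, and left an approximation scheme open. Alipour [2] obtained the ratio $4$ in general metrics in time $N^{O(k)}$, and pointed out the difficulty of finding the best assignment to fixed centers.

For deterministic points, there is a $(1+\varepsilon)$-approximation in time $2^{O(k\log k/\varepsilon)}dn$ [4, 5] and a polynomial time 2-approximation in every metric [13].

### 1.2 Our contribution

Our main result, Theorem 3, is a $(1+\varepsilon)$-approximation for assigned probabilistic $k$-center in $\mathbb R^d$. Its running time is linear in the input size and matches the deterministic bound up to logarithmic factors in the exponent. In arbitrary metrics the ratio is $2+\varepsilon$, or $3+\varepsilon$ if the centers must come from a given set. In planar and doubling metrics it is again $1+\varepsilon$ (Corollary 10). The proofs cover the unassigned version as well.

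We add three lower bounds.

- The exponent cannot be lowered to $o(k/\varepsilon)$ under the Exponential Time Hypothesis (Theorem 11).
- Without independence there is no approximation scheme unless P = NP, even for $k=2$ on a line (Proposition 12). In particular, the theorem of [1] for general norms has no assigned analogue.
- For unbounded $k$, both versions are NP-hard to approximate within some constant larger than 2 (Theorem 13). To our knowledge this is the first separation of their approximability from that of deterministic $k$-center.

The main new tool is a sampling result, Lemma 7. For given centers it provides one distribution on the locations that hits *every* set whose deletion would noticeably lower the cost, under *any* reassignment of the points.

Several ingredients are borrowed. Truncating distances at a threshold is the approach of [14]. Sampling a badly served point and guessing its cluster follows [1, 5]. Moving a center towards such a point follows [4], with a calculation close to one in [7]. Discretized logarithms of distribution functions were used for expected maxima in [8], and antipodal vectors in hardness proofs go back to [21].

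## 2 Preliminaries

The input consists of independent points $X_1,\dots,X_n$ in a metric space with distance $d(\cdot,\cdot)$. Point $X_j$ appears at location $q\in Q_j$ with probability $p_q>0$ and is absent with probability $1-\sum_{q\in Q_j}p_q$. Let $Q$ be the disjoint union of the $Q_j$, let $N=|Q|$, and let $R\subseteq Q$ be the random set of realized locations. We write $a^+=\max(a,0)$.

**Definition 1.** *For $x\in\mathbb R_{\ge0}^Q$ let $M(x)=\max_{q\in R}x_q$, with $\max\emptyset=0$, and let $F(x)=\mathbf E[M(x)]$.*

The function $F$ is monotone, homogeneous and subadditive. To treat both versions at once we partition $Q$ into *blocks*. These are the sets $Q_j$ in the assigned version and the single locations in the unassigned version.

**Definition 2.** *An assignment is a map $\sigma:Q\to[k]$ that is constant on every block. For centers $C=(c_1,\dots,c_k)$, its distance vector is given by $x_q=d(q,c_{\sigma(q)})$. We put*
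$$\operatorname{cost}(C,\sigma)=F(x),\qquad \operatorname{cost}(C)=\min_\sigma\operatorname{cost}(C,\sigma),\qquad \mathrm{OPT}=\inf_C\operatorname{cost}(C).$$

The infimum ranges over admissible centers. We consider three settings, each with a target ratio $\alpha$.

- **(E)** The space is Euclidean $\mathbb R^d$ and every point is admissible. Here $\alpha=1$.
- **(M)** The metric is arbitrary and the admissible centers include all locations. Here $\alpha=2$.
- **(S)** The metric is arbitrary and the admissible centers form a given finite set $Z$. Here $\alpha=3$.

We use a real RAM with roots, logarithms and exponentials. In (M) and (S) a distance query takes one step.

## 3 The algorithm and the idea of its analysis

The algorithm is a short random walk on $k$-tuples of centers. Suppose the current centers are far from optimal. Send every optimal cluster, as a whole, to the current center closest to its optimal center. Some locations are then much farther from their center than in the optimum, and deleting them would lower the cost.

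We know neither these locations nor the assignment that defines them. Nevertheless we can sample one of them with probability independent of $n$. Moving towards it shrinks the distance to one optimal center by a factor $1-\Omega(\varepsilon)$. Every center needs only $O(\varepsilon^{-1}\log(k/\varepsilon))$ such moves, however rarely its cluster appears.

**Theorem 3.** *Let $0<\varepsilon,\delta\le\frac12$. In both versions of probabilistic $k$-center, Algorithm 1 with a rescaled accuracy parameter returns a solution $(C,\sigma)$ such that*
$$\mathbf{Pr}\big[\operatorname{cost}(C,\sigma)\le(\alpha+\varepsilon)\mathrm{OPT}\big]\ge1-\delta .$$
*Its running time is $2^{O((k/\varepsilon)\log^2(k/\varepsilon))}\log\frac1\delta$ times $dN$ in (E), times $N$ in (M), and times $N+|Z|$ in (S).*

We assume that $1/\varepsilon$ is an integer and set
$$\eta=\frac{\varepsilon}{10},\qquad s=\frac{\varepsilon^6}{10^8k^3},\qquad T=k\Big\lceil2+\frac3\varepsilon\ln\frac{24k}\varepsilon\Big\rceil .$$
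For a center $c$ and a location $q$ we define a set $\operatorname{Move}(c,q)$ of at most $2/\varepsilon$ centers. In (E) it consists of the points $c+\lambda(q-c)$ with $\lambda\in\{1,\frac12,\frac14,\dots\}$ and $\lambda\ge\varepsilon/4$. In (M) it is $\{q\}$. In (S) it consists of one point of $Z$ nearest to $q$.

**Algorithm 1: ProbabilisticCenters**

1. Repeat $\lceil s^{-T}\ln\frac1\delta\rceil$ times: start from any admissible tuple $C$ and perform $T$ steps of the following form.
   - Compute $(\sigma,\Phi)$ for $C$ by Lemma 6 and record $(C,\sigma,\Phi)$.
   - Let $q=\operatorname{Sample}(C)$ and draw $i,i'\in[k]$ uniformly and independently.
   - Replace $c_i$ by a uniform element of $\operatorname{Move}(c_{i'},q)$.
2. Return the recorded solution with the smallest $\Phi$.

**Procedure Sample$(C)$**

1. Compute $\Lambda$ by Lemma 5. Draw $t$ uniformly from $\{m\eta\Lambda/6: m=0,\dots,12/\eta\}$.
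2. Put $w_{q,i}=p_q\,(d(q,c_i)-t)^+$. For every block $B$ put $a_B=\min_i\sum_{q\in B}w_{q,i}$.
3. If all $a_B$ vanish, return any location. Otherwise draw $B$ with probability proportional to $a_B$.
4. Draw $i\in[k]$ uniformly. Return $q\in B$ with probability proportional to $w_{q,i}$.

Note that the block is chosen by its cheapest center, while the location inside it is chosen with respect to a random center.

Section 4 reduces the expected maximum to sums and solves the assignment problem for fixed centers. Section 5 analyzes one step of the walk, and Section 6 proves Theorem 3. Section 7 treats planar and doubling metrics, Section 8 contains the lower bounds, and Section 9 concludes.

## 4 The reductions to sums

If points rarely appear, the expected maximum is close to the expected sum [9, 11]. We need a version of this fact above a threshold.

**Lemma 4.** *If $t\ge0$ and $\mathbf{Pr}[M(x)\le t]\ge\theta$, then*
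$$\theta\sum_qp_q(x_q-t)^+\le\mathbf E[(M(x)-t)^+]\le\sum_qp_q(x_q-t)^+.$$

*Proof.* Let $Y_j$ be the entry of $x$ at the location of $X_j$, or $0$ if $X_j$ is absent. Fix $u\ge t$. The events "$Y_j$ is the only variable exceeding $u$" are disjoint. By independence, the $j$-th has probability at least $\theta\,\mathbf{Pr}[Y_j>u]$. Together with the union bound this gives
$$\theta\sum_j\mathbf{Pr}[Y_j>u]\le\mathbf{Pr}[M(x)>u]\le\sum_j\mathbf{Pr}[Y_j>u].$$
Integrate over $u\ge t$. □

This yields a rough estimate of the cost. The factor 3 in its proof is due to [3].

**Lemma 5.** *Given the distances $d(q,c_i)$, one can compute in time $O(kN)$ an assignment $\sigma$ and a number $\Lambda$ with $\operatorname{cost}(C,\sigma)\le\Lambda\le6\operatorname{cost}(C)$.*

*Proof.* Assign each block $B$ to a center minimizing $\sum_{q\in B}p_q\,d(q,c_i)$, and let $x$ be the distance vector. We claim $F(x)\le3\operatorname{cost}(C)$. In the unassigned version this assignment is optimal.

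In the assigned version, let $y$ be the distance vector of an optimal assignment. Let $\bar y_q$ be the $p$-weighted average of $y$ over the block of $q$. Averaging the triangle inequality over the block shows that its two centers are at distance at most $2\bar y_q$. Hence $x\le y+2\bar y$. Conditioning on the set of present points and applying Jensen's inequality gives $F(\bar y)\le F(y)$, and the claim follows.

Put $\Lambda=\min_{t\ge0}\big(t+\sum_qp_q(x_q-t)^+\big)$. The minimum is attained at $0$ or at a weighted quantile of $x$, so linear time selection finds it. Lemma 4 gives $F(x)\le\Lambda$. For a median $t$ of $M(x)$ it also gives $\Lambda\le t+2\mathbf E[(M(x)-t)^+]\le2F(x)$. □

For an accurate estimate we write the expected maximum, approximately, as the minimum of a few functions. Each of them is a sum over the input points.

**Lemma 6.** *Given the distances $d(q,c_i)$, one can compute in time $2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}kN$ an assignment $\sigma$ and a number $\Phi$ with*
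$$\operatorname{cost}(C,\sigma)\le\Phi\le(1+14\varepsilon)\operatorname{cost}(C).$$

*Proof.* If $\Lambda=0$, Lemma 5 suffices. Otherwise let $h=\varepsilon\Lambda$ and $L=1/\varepsilon^2$. For an assignment with distance vector $x$ and for $0\le m<L$, define
$$H_m=\sum_{j=1}^n-\ln\Big(1-\sum_{q\in Q_j:\,x_q>mh}p_q\Big)\in[0,\infty].$$
Then $\mathbf{Pr}[M(x)>mh]=1-e^{-H_m}$.

The concave function $1-e^{-H}$ lies below each tangent $\ell_a(H)=1-e^{-a}+e^{-a}(H-a)$ and below $\ell_\infty\equiv1$. Let $\mathcal A$ consist of $\infty$ and the multiples of $\varepsilon$ in $[0,\ln\frac1\varepsilon]$. For a non-increasing sequence $a=(a_0,\dots,a_{L-1})$ in $\mathcal A$ put
$$\Phi_a(\sigma)=h\sum_{m<L}\ell_{a_m}(H_m)+\sum_qp_q(x_q-Lh)^+ .$$
Since $F(x)=\int_0^\infty\mathbf{Pr}[M(x)>u]\,du$, we always have $\operatorname{cost}(C,\sigma)\le\Phi_a(\sigma)$.

Up to an additive constant, $\Phi_a$ is a sum of $n$ terms, and the $j$-th depends only on the assignment of $Q_j$. In the assigned version we therefore minimize it by trying $k$ centers for each point separately. In the unassigned version the nearest centers minimize it, by monotonicity. There are at most $(L+1)^{|\mathcal A|}$ sequences. We return the best pair $(\sigma,\Phi_a(\sigma))$ over all of them, within the stated time.

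Now take an optimal assignment $\sigma$. If $H_m>\ln\frac1\varepsilon$, choose $a_m=\infty$. Then $\ell_{a_m}(H_m)=1\le(1+2\varepsilon)(1-e^{-H_m})$. Otherwise obtain $a_m$ by rounding $H_m$ down to a multiple of $\varepsilon$. Then
$$\ell_{a_m}(H_m)-(1-e^{-H_m})\le\tfrac12(H_m-a_m)^2\le\tfrac\varepsilon2\min(H_m,1)\le\varepsilon(1-e^{-H_m}).$$
This sequence is non-increasing. By Markov's inequality, Lemma 4 applies with $t=Lh=\Lambda/\varepsilon$ and $\theta=1-\varepsilon$. Hence
$$\Phi_a(\sigma)\le(1+2\varepsilon)\Big(h\sum_{m<L}\mathbf{Pr}[M(x)>mh]+\mathbf E[(M(x)-Lh)^+]\Big)\le(1+2\varepsilon)(F(x)+h).$$
Finally $h\le6\varepsilon F(x)$ and $(1+2\varepsilon)(1+6\varepsilon)\le1+14\varepsilon$. □

## 5 Achieving progress in one step

### 5.1 The sampling result

In the next lemma, neither $\tau$ nor $W$ is known to the algorithm.

**Lemma 7.** *Let $V=\operatorname{cost}(C)>0$. Let $\tau$ be any assignment and $W\subseteq Q$ any set. Obtain $z$ from the distance vector of $(C,\tau)$ by setting the entries in $W$ to zero. If $F(z)\le(1-\varepsilon/2)V$, then*
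$$\mathbf{Pr}[\operatorname{Sample}(C)\in W]\ge\frac{\eta^5}{78k}.$$

*Proof.* Let $t_0\ge0$ be minimal with $\mathbf{Pr}[M(z)\le t_0]\ge\eta$. Then $\mathbf{Pr}[M(z)<t_0]\le\eta$, so $t_0\le F(z)/(1-\eta)\le2V$. The grid in step 1 has at most $13/\eta$ points, has spacing at most $\eta V$, and reaches $2\Lambda\ge t_0$. So with probability at least $\eta/13$ we have $t_0\le t\le t_0+\eta V$. Fix such a $t$. As $\varepsilon/2=5\eta$,
$$\mathbf E[\max(M(z),t)]\le F(z)+\eta t_0+\eta V\le(1-2\eta)V.\tag{1}$$

For each block define
$$e_B=\sum_{q\in B\cap W}w_{q,\tau(q)},\qquad g_B=\sum_{q\in B\setminus W}w_{q,\tau(q)}.$$
Lemma 4 applied to $z$ gives $\sum_Bg_B\le V/\eta$. Call $B$ *heavy* if $e_B>\eta^2g_B$, and *light* otherwise. Since $a_B\le e_B+g_B$,
$$\sum_{B\text{ light}}e_B\le\eta V,\qquad\sum_{B\text{ light}}a_B\le2V/\eta.\tag{2}$$

Consider the assignment $\sigma$ that follows $\tau$ on light blocks and sends each heavy block to a center attaining $a_B$. Let $x$ be its distance vector, and let $W'$ be the union of $W$ and the heavy blocks. Outside $W'$ we have $x_q=z_q$. So in every realization
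$$M(x)\le\max(M(z),t)+\sum_{q\in R\cap W'}(x_q-t)^+.$$
No assignment costs less than $V$. Taking expectations and using (1) and (2), we get
$$V\le(1-2\eta)V+\eta V+\sum_{B\text{ heavy}}a_B .$$
Thus the heavy blocks have total weight at least $\eta V$. By (2), step 3 picks one with probability at least $\eta/(\eta+2/\eta)\ge\eta^2/3$. Step 4 picks its index under $\tau$ with probability $1/k$. It then returns a location of $W$ with probability $e_B/(e_B+g_B)\ge\eta^2/2$. Multiplying the four probabilities proves the lemma. □

### 5.2 Moving a center

A location that is closer to $c^*$ than to $c$ tells us how to approach $c^*$.

**Lemma 8.** *Let $c,c^*$ be admissible and let $\gamma\ge\alpha(1+\varepsilon)$. If $d(q,c)>\gamma\,d(q,c^*)$, then some $c'\in\operatorname{Move}(c,q)$ satisfies*
$$d(c',c^*)\le\min\{1-\varepsilon/3,\;3/\gamma\}\cdot d(c,c^*).$$

*Proof.* Write $D=d(q,c)$, $r=d(q,c^*)$ and $\rho=d(c,c^*)$. The triangle inequality gives $r\le\rho/(\gamma-1)$. So $c'=q$ works in (M), and also in (E) if $\gamma\ge3$. In (S) we have $d(c',c^*)\le2r\le2\rho/(\gamma-1)$, which suffices because $\gamma\ge3+3\varepsilon$.

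There remains (E) with $\gamma<3$, where only the factor $1-\varepsilon/3$ is needed. Put $\lambda^*=\langle c^*-c,q-c\rangle/D^2$. By Cauchy–Schwarz, $|\lambda^*-1|\le r/D<1/(1+\varepsilon)$, so $\varepsilon/2<\lambda^*<2$. Hence one of the available step sizes satisfies $\lambda^*/2\le\lambda\le\lambda^*$. For it,
$$\|c'-c^*\|^2=\rho^2-(2\lambda\lambda^*-\lambda^2)D^2\le\rho^2-\tfrac34(\lambda^*D)^2.$$
By the law of cosines and the AM–GM inequality,
$$\lambda^*D=\frac{\rho^2+(D^2-r^2)}{2D}\ge\rho\sqrt{1-r^2/D^2}\ge\rho\sqrt\varepsilon .$$
The last step uses $1-(1+\varepsilon)^{-2}\ge\varepsilon$ for $\varepsilon\le\frac12$. Finally $\sqrt{1-3\varepsilon/4}\le1-\varepsilon/3$. □

Fix any $U>\mathrm{OPT}$ and a solution $(C^*,\sigma^*)$ of cost at most $U$, with distance vector $x^*$. Let $\mathbf 1_i$ be the indicator vector of $\{q:\sigma^*(q)=i\}$. Then $\pi_i=F(\mathbf 1_i)$ is the probability that cluster $i$ appears.

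**Lemma 9.** *Let $V=\operatorname{cost}(C)$.*

*(a) For every $i$ we have $\pi_i\min_{i'}d(c_{i'},c_i^*)\le V+U$.*

*(b) Suppose $\gamma:=(1-\varepsilon)V/U\ge1$. Let $\psi:[k]\to[k]$ be any map and put $\Delta_i=d(c_{\psi(i)},c_i^*)$. Call a location $q$ with $\sigma^*(q)=i$ a witness if*
$$d(q,c_{\psi(i)})>\gamma\,d(q,c^*_i)\qquad\text{and}\qquad\pi_i\Delta_i>\frac{\varepsilon U}{2k}.$$
*Then $\operatorname{Sample}(C)$ returns a witness with probability at least $\eta^5/(78k)$.*

*Proof.* (a) Let $x$ be the distance vector of an optimal assignment to $C$. The triangle inequality gives $\min_{i'}d(c_{i'},c_i^*)\cdot\mathbf 1_i\le x+x^*$. Apply $F$.

(b) Use Lemma 7 with $\tau=\psi\circ\sigma^*$ and with $W$ the set of witnesses. Let $I$ be the set of indices with $\pi_i\Delta_i\le\varepsilon U/(2k)$. A location violating the first condition has $z_q\le\gamma x_q^*$. One violating the second has $i\in I$ and $z_q\le x_q^*+\Delta_i$. Therefore $z\le\gamma x^*+\sum_{i\in I}\Delta_i\mathbf 1_i$. Since $U\le V$,
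$$F(z)\le\gamma U+\varepsilon U/2\le(1-\varepsilon/2)V.\qquad\square$$

## 6 Proof of Theorem 3

Call $C$ *cheap* if $\operatorname{cost}(C)\le\alpha\frac{1+\varepsilon}{1-\varepsilon}U$. Consider a step from a tuple that is not cheap, so that $\gamma>\alpha(1+\varepsilon)$. For every $i$ let $c_{\psi(i)}$ be a current center nearest to $c_i^*$.

Call the step *good* if $q$ is a witness, $i=\sigma^*(q)$, $i'=\psi(i)$, and the new center satisfies Lemma 8 for $c=c_{\psi(i)}$ and $c^*=c_i^*$. By Lemma 9(b), given any history, this has probability at least
$$\frac{\eta^5}{78k}\cdot\frac1{k^2}\cdot\frac\varepsilon2\ge s.$$

We track the quantities $\varphi_i=\pi_i\,d(c_i,c_i^*)$. A good step changes only one of them. Before the step, $\varphi_i\ge\pi_i\Delta_i>\varepsilon U/(2k)$. By Lemmas 8 and 9(a), the new value satisfies both
$$\varphi_i'\le(1-\varepsilon/3)\varphi_i\qquad\text{and}\qquad\varphi_i'\le\frac{3(V+U)}\gamma\le\frac{6U}{1-\varepsilon}\le12U.$$
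So if a sequence of consecutive good steps changes $c_i$ a total of $m\ge2$ times, then
$$12U(1-\varepsilon/3)^{m-2}>\frac{\varepsilon U}{2k}.$$
This gives $m<2+\frac3\varepsilon\ln\frac{24k}\varepsilon$. Hence $T$ consecutive good steps are impossible.

With probability at least $s^T$, every step of a walk is good until a cheap tuple has been recorded. By the previous paragraph, such a walk does record one. So with probability at least $1-\delta$ some walk records a cheap tuple. By Lemma 6 the output then costs at most
$$(1+14\varepsilon)\,\alpha\,\frac{1+\varepsilon}{1-\varepsilon}\,U\le(1+46\varepsilon)\alpha U.$$
The algorithm does not depend on $U$, so we may let $U$ decrease to $\mathrm{OPT}$.

We have $s^{-T}=2^{O((k/\varepsilon)\log^2(k/\varepsilon))}$. A step needs $kN$ distances, one call each to Lemmas 5 and 6, and $O(kN)$ further operations. In (S) it also scans $Z$. Rescaling $\varepsilon$ by a constant finishes the proof. □

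The ratios 2 and 3 cannot be improved in time $f(k)N^{O(1)}$, even for deterministic points, unless W[2] has randomized fixed-parameter algorithms. Indeed, the standard reductions from dominating set and set cover preserve $k$ (see [16]).

## 7 Extensions to planar and doubling metrics

Lemma 9 can also be combined with the method of requests from [1]. An *$\varepsilon$-scattering* is a sequence of admissible centers and locations $(c^1,q^1),(c^2,q^2),\dots$ such that, for some $r>0$,
$$d(c^a,q^a)>(1+\varepsilon)r\ \text{ for all }a,\qquad d(c^b,q^a)\le r\ \text{ for all }a<b.$$
Abbasi et al. [1, Theorems 1.3, 1.4, 1.6] bound its length by a function of $\varepsilon$ in planar metrics, and in metrics of bounded treewidth or bounded doubling dimension.

**Corollary 10.** *In setting (S), suppose that every $\varepsilon/3$-scattering has length at most $\lambda$, where $\lambda\ge1$. Then a $(1+O(\varepsilon))$-approximation for either version can be found with probability $\frac12$ in time $2^{O((k\lambda/\varepsilon)\log^2(k/\varepsilon))}(N+|Z|)$.*

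*Proof.* Compute a 4-approximation by Theorem 3 and initialize every $c_i$ to a random one of its centers. By Lemma 9(a), with probability at least $k^{-k}$ all $\varphi_i$ are at most $5U$.

In each step, record $C$ as before, draw $q=\operatorname{Sample}(C)$ and a uniform $i$, and put $D=d(q,c_i)$. Add the request "be within $D/(1+\varepsilon)$ of $q$" to a list for index $i$. Replace $c_i$ by a point of $Z$ satisfying the whole list, and abort if there is none.

Suppose $\operatorname{cost}(C)>\frac{1+\varepsilon}{1-\varepsilon}U$, and let $\psi$ be the identity. Call the step good if $q$ is a witness and $i=\sigma^*(q)$. This has probability at least $s$. As long as all steps are good, $c_i^*$ satisfies list $i$, so we do not abort.

In a good step, $\rho=d(c_i,c_i^*)$ satisfies $\rho/2\le D\le2\rho/\varepsilon$. So the first value $D_1$ for index $i$ has $\pi_iD_1\le10U/\varepsilon$. Afterwards the first request keeps $\rho\le2D_1$. All values for index $i$ thus obey
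$$\frac{\varepsilon U}{4k}\le\pi_iD\le\frac{40U}{\varepsilon^2}.$$
Split this range into $O(\varepsilon^{-1}\log(k/\varepsilon))$ intervals of ratio $1+\varepsilon/3$. Since $(1+\varepsilon/3)^2<1+\varepsilon$, the pairs $(c_i,q)$ falling in one interval form an $\varepsilon/3$-scattering. Hence there are only $O(k\lambda\varepsilon^{-1}\log(k/\varepsilon))$ consecutive good steps, and we conclude as in Section 6. □

## 8 Lower bounds

### 8.1 The running time

We use the Exponential Time Hypothesis (ETH) for randomized algorithms. By sparsification [18], it implies the following for some constant $\Delta$: 3-SAT with $\nu$ variables, each occurring in at most $\Delta$ clauses, cannot be solved in time $2^{o(\nu)}$.

**Theorem 11.** *Under ETH, assigned probabilistic $k$-center in $\mathbb R^d$ has no $(1+\varepsilon)$-approximation in time $2^{o(k/\varepsilon)}(dN)^{O(1)}$. The reduction works for every even $k$ with $8\Delta\le k\le\sqrt\nu$, with $1/\varepsilon=O(\nu/k)$.*

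*Proof.* Partition the variables into $k/2$ groups so that variables sharing a clause lie in different groups. At least $k/4$ groups are available for each variable. Always choosing the smallest gives groups of size $O(\nu/k)$. The *color* of a literal is its group together with its sign, so there are $k$ colors.

Form the incidence graph of variables and clauses. The *list* of a variable holds the two colors of its group. The list of a clause holds the colors of its literals. A proper coloring from these lists exists exactly if the formula is satisfiable: a variable takes the color of its false literal, and a clause takes the color of a true literal.

Take orthonormal vectors $u_a$ for the colors and $u_f$ for the edges, and define the following sets.

- A color $a$ has the set $\{u_a\}\cup\{-u_{a'}:a'\ne a\}$.
- The set of a vertex contains $-u_a$ for every color $a$ outside its list. For every incident edge $f$, it contains $u_f$ if the vertex is a variable and $-u_f$ if it is a clause.

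Two sets *conflict* if they contain opposite vectors. The $k$ color sets conflict pairwise. So partitions of all sets into $k$ conflict-free classes correspond to proper list colorings. Every set, and every class of such a partition, contains at most $m=k+O(\nu/k)=O(\nu/k)$ distinct vectors, which are orthonormal.

For each set, create $\lceil km\ln(8m)\rceil$ independent points distributed uniformly on it. Suppose the formula is satisfiable. The centroid of at most $m$ orthonormal vectors is within $\sqrt{1-1/m}$ of all of them, so $\mathrm{OPT}\le1-\frac1{2m}$.

Conversely, given any solution, map each set to the center receiving the largest number of its points. A given vector of the set is missed by these points with probability at most $(1-1/m)^{m\ln(8m)}\le\frac1{8m}$. If two conflicting sets share a center, it therefore serves two opposite unit vectors with probability at least $1-\frac1{4m}$. The cost is then at least $1-\frac1{4m}$.

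For $\varepsilon=\frac1{4m}$ we have $(1+\varepsilon)(1-\frac1{2m})<1-\frac1{4m}$. So a $(1+\varepsilon)$-approximation yields a satisfying assignment whenever one exists. The instance has polynomial size and $k/\varepsilon=O(\nu)$. □

### 8.2 Dependent points

**Proposition 12.** *If the joint distribution of the points is an arbitrary list of scenarios, then assigned 2-center on the real line is at least as hard to approximate as vertex cover. In particular, the ratio 1.36 is NP-hard [10].*

*Proof.* Take a graph on $\nu$ vertices with arbitrarily oriented edges. Create one point per edge and two anchor points. With probability $\frac13$ only the first anchor appears, at $-1$. With probability $\frac13$ only the second appears, at $+1$. For each vertex $v$, with probability $\frac1{3\nu}$, exactly the edges at $v$ appear: outgoing ones at $-1$ and incoming ones at $+1$.

Suppose the centers are $\pm1$ and each anchor is assigned to its own position. A vertex scenario then costs $0$ or $2$. Assigning an edge amounts to choosing an endpoint whose scenario costs 2. So the costly scenarios form a vertex cover $K$, and the cost is $2|K|/(3\nu)$. Every minimal cover arises in this way.

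Any other solution can be brought into this form at no loss. If the anchors share a center, the cost is already at least $\frac23$. Otherwise move their centers onto them, by distances $\rho_1$ and $\rho_2$. This saves $(\rho_1+\rho_2)/3$ and adds at most $\max(\rho_1,\rho_2)/3$. □

### 8.3 Polynomial time

**Theorem 13.** *There is a constant $c>0$ such that probabilistic $k$-center in finite metric spaces is NP-hard to approximate within $2+c$. This holds when every point of the space is admissible and every input point has a single location, so that the two versions coincide.*

We use two known NP-hard gap problems.

1. *Hypergraph coloring* (Guruswami and Lee [15], the case of two colors and edges of size four). The input is a 4-uniform hypergraph on $\nu$ vertices, with edge weights $\mu_e$ summing to one. In the yes case it has a 2-coloring without a monochromatic edge. In the no case every set of at least $\nu/120$ vertices contains edges of total weight at least $\beta$. Here $\beta\in(0,1]$ is an absolute constant.
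2. *Dominating set* (from the hardness of set cover within every constant [6]). In the yes case a graph $G$ has a dominating set of size $\kappa$. In the no case it has none of size $265\kappa$.

Reducing one formula to both problems gives two yes instances or two no instances. The graph will force a gap of 1 against 2. The hypergraph will force a gap larger than 2 in the cost paid beyond these values.

Let $b=\beta/(2\cdot10^6)$. We build a *gadget* with nodes $f_{vis}$ and $g_{vs}$, for all hypergraph vertices $v$, all $i\in[10]$ and all $s\in\{0,1\}$. It also has the following weighted nodes, called *clients*, where $e$ ranges over the hyperedges.

| client | weight | neighbors and edge lengths |
|---|---|---|
| $B_{vis}$ | $1$ | $f_{vis}$ at $1$, and $g_{vs}$ at $1+b$ |
| $P_{vi}$ | $1/100$ | $f_{vi0}$ and $f_{vi1}$ at $1+3b$ |
| $A_{eis}$ | $\mu_e\nu/240000$ | $f_{vis}$ for all $v\in e$, at $1+2400b$ |

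Distances are shortest path lengths truncated at 3, so only paths with at most two edges matter. The distance to an empty set of centers is 3. The total weight is at most $21\nu$. The *$t$-excess* of a set $C$ of centers is the weighted sum of $(d(q,C)-t)^+$ over all clients $q$.

**Lemma 14.** *In the yes case, some $11\nu$ centers have 1-excess at most $10.5\,\nu b$. In the no case, any $k'$ centers have 2-excess at least $24b(12\nu-k')-\nu b$.*

*Proof.* Given a 2-coloring $\chi$ without a monochromatic edge, open all $f_{v,i,\chi(v)}$ and all $g_{v,1-\chi(v)}$. Every client has an open neighbor, and half of the $B$-clients are at distance 1. The three types contribute $10\nu b$, $0.3\nu b$ and $0.2\nu b$.

Now consider the no case. Let $u$ count the centers of types $f$ and $B$, let $m$ count those of type $g$, and let $a$ count those of type $A$. The *slot* $(v,i)$ is the set $\{P_{vi},f_{vi0},f_{vi1},B_{vi0},B_{vi1}\}$. Let $z$ be the number of slots without a center. Call a node $f_{vis}$ *exposed* if neither it nor any neighbor is a center, and let $x$ be the number of exposed nodes. We bound the 2-excess type by type.

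*The $B$-clients.* Fix $(v,s)$ such that $g_{vs}$ is not a center. Let $u'$ be the number of centers among the $f_{vis}$ and $B_{vis}$ with $i\in[10]$. If $u'=0$, all ten clients $B_{vis}$ are at distance at least $2+3b$. Otherwise at least $10-u'$ of them are at distance at least $2+2b$. In both cases they contribute at least $24b(1-u'/4)$. Summing over $(v,s)$ gives at least $24b(2\nu-m-u/4)$.

*The $P$-clients.* In a slot without a center, $P_{vi}$ is at distance at least $2+2400b$. These clients contribute at least $24bz$.

*The $A$-clients.* Fix $(i,s)$ and let $x'\le\nu$ count the exposed nodes $f_{vis}$. A client $A_{eis}$ with four exposed neighbors is at distance 3. So if $x'\ge\nu/120$, these clients contribute at least $\beta\nu/240000\ge6b\nu$. In any case they contribute at least $6b(x'-\nu/120)$. Summing over the 20 pairs $(i,s)$ gives at least $6bx-\nu b$.

The 2-excess is therefore at least
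$$24b\,(2\nu-m-u/4+z+x/4)-\nu b.\tag{3}$$

It remains to count centers. Call a slot *lopsided* if it contains exactly one center and this center is not $P_{vi}$. Let $\ell$ be the number of lopsided slots. Any other nonempty slot with $u''$ centers of types $f$ and $B$ has at least $1+u''/4$ centers. Hence
$$k'\ge(10\nu-z)+(u-\ell)/4+m+a.$$
In a lopsided slot, one of the two $f$-nodes is exposed unless it is adjacent to an $A$-center. Every $A$-center has four neighbors, so $x\ge\ell-4a$. It follows that $k'\ge10\nu-z+u/4+m-x/4$. Substituting this into (3) proves the lemma. □

*Proof of Theorem 13.* Take $24\kappa$ copies of the gadget and $\nu$ copies of $G$ with unit edge lengths. Truncate all distances at 3, and put different copies at distance 3. The vertices of the copies of $G$ appear with certainty. A client of weight $w$ appears with probability $w/(24000\kappa\nu)$. The clients then have total probability at most $0.021$. Put $k=265\kappa\nu$ and $\theta=b/1000$.

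In the yes case use $11\nu$ centers per gadget and $\kappa$ per copy of $G$, which is $k$ in total. By Lemma 14 and the upper bound in Lemma 4, $\mathrm{OPT}\le1+10.5\,\theta$.

In the no case, $k$ centers cannot dominate all copies of $G$. So the maximum distance is at least 2 in every realization. By Lemma 14, the total 2-excess of the gadgets is at least
$$24b\,(288\kappa\nu-265\kappa\nu)-24\kappa\nu b=22\cdot24\kappa\nu b.$$
Thus $\sum_qp_q(d(q,C)-2)^+\ge22\theta$, where the sum is over the clients. With probability at least $0.979$ no client appears. Lemma 4, applied to the clients with $t=2$, now gives
$$\mathrm{OPT}\ge2+0.979\cdot22\,\theta>2+21.5\,\theta .$$
The ratio $(2+21.5\,\theta)/(1+10.5\,\theta)$ is an absolute constant larger than 2. □

## 9 Conclusion

We have shown that the $(1+\varepsilon)$-guarantee for the probabilistic smallest enclosing ball extends to clustering with $k$ centers in any dimension, even if the clusters must be fixed before the points are realized. When $k$ is a parameter, the Euclidean problem takes nearly the same time as the best known algorithm for deterministic points, and in general metrics the optimal ratios remain 2 and 3 up to $\varepsilon$. This rests on independence. When $k$ is unbounded, uncertainty pushes the polynomial time threshold above 2. Our constant $c$ is very small, and the exact threshold remains open.
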